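# The Prior Trace Threshold for Metropolis–Hastings Independence Samplers with Elliptical Mixture Proposals in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Jones showed that a centered Gaussian independence sampler for Bayesian logistic regression has convergence rate bounded away from one when the dimension $d$ and the sample size grow proportionally and the trace $s$ of the prior covariance stays bounded. We determine how far this trace condition can be relaxed by proposals that mix $K$ elliptical distributions. We assume an isotropic Gaussian prior with $1\le s\le d$ and a design condition that Gaussian designs satisfy.

For fixed $K$, a bounded trace is necessary. For polynomial $K$, the threshold is $s\asymp\sqrt{d\log d}$. Up to this order, a Gaussian mixture has rate at most $1/d$. Beyond it, every elliptical mixture of polynomial size has rate at least $1-e^{-cs}$. When $s\le c\sqrt d$, the number of components needed to keep the rate away from one is $s^2$, up to a factor of order $\log s$.

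## 1 Introduction

The Metropolis–Hastings independence (MHI) sampler draws candidates from a fixed density $q$ and accepts or rejects them so as to preserve a target density $\pi$. It is one of the few Markov chain Monte Carlo algorithms whose convergence rate is known exactly. With $\epsilon=\inf q/\pi$, the chain is uniformly ergodic precisely when $\epsilon>0$ [14, 17], and its rate in total variation is $1-\epsilon$ [20]. Brown and Jones [4] proved that the rate in bounded Wasserstein distances is the same.

They applied this result to logistic regression with a Gaussian design, sample size $n\asymp d$, and a Gaussian prior whose covariance has trace $s$. Their proposal is the prior shifted to the posterior mode. Their argument gives $\epsilon\ge e^{-Cs}$, which is dimension-free when $s$ is bounded. This is a severe restriction, since an isotropic prior must then have variance $O(1/d)$ in each coordinate. The usual remedies would be a better covariance, Student $t$ tails, or a mixture.

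We determine what these remedies can achieve. The proposal may be any mixture of $K$ elliptical distributions, with arbitrary weights, centers, scale matrices and radial profiles, all of which may depend on the data. For an isotropic prior with $1\le s\le d$, arbitrary responses, and the design condition (D) below, we prove the following.

* If $K\le ce^{cs^2/d}$, every such proposal has $\epsilon\le e^{-cs}$ (Theorem 1). On the other hand, $d^Ce^{Cs^2/d}$ Gaussian components achieve $\epsilon\ge1-1/d$ (Theorem 4).
* For every $K$, we have $\epsilon\le CK\exp(-c\min\{s,s^2/K\})$ (Theorem 2). If $s\le c\sqrt d$, an explicit mixture of at most $K$ Gaussians achieves $\epsilon\ge c\exp(-C\min\{s,s^2/K\})$ (Theorem 3).

Thus the trace condition of [4] is optimal for any fixed number of components, while polynomially many components extend it to $s=O(\sqrt{d\log d})$. Past that order, they improve the exponent of the centered proposal by at most a constant factor.

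The closest earlier lower bounds are in [5]. For Gaussian and $t$ proposals, they compare the largest value of the proposal density with the target density, and so rule out badly scaled proposals. Our bounds remain valid after every parameter of a mixture has been optimized. A trace also governs importance sampling from the prior in linear inverse problems [2]. Recent work on MHI samplers treats unbounded weights [7] and averages started from the proposal, including Laplace proposals in logistic regression with $d^{5/3}/n\to0$ [3].

Approximation by finite Gaussian mixtures has been studied in integrated divergences [9, 13]. The rate $1-\epsilon$ behaves differently. When $s=o(\sqrt d)$, our posterior is asymptotically Gaussian in total variation, yet nearly $s^2$ components are needed. The obstruction comes from parameters at which a few linear predictors are unusually large. We construct such parameters so that the quadratic forms defining the proposal take ordinary values there.

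Section 2 describes the sampler and the model. Section 3 proves the lower bounds. Section 4 constructs the proposals and derives the thresholds, and Section 5 lists what remains open. Longer proofs and technical lemmas are in the appendices.

## 2 MHI samplers and mixture proposals

Let $\Pi$ and $Q$ have positive continuous densities $\pi$ and $q$ on $\mathbb R^d$. From the state $\beta$, the MHI sampler draws $\beta'\sim Q$ and moves there with probability $\min\{1,\pi(\beta')q(\beta)/[\pi(\beta)q(\beta')]\}$. Let $P$ be its kernel and put
$$\epsilon(Q)=\inf_\beta q(\beta)/\pi(\beta).$$
For a lower semicontinuous metric $\rho\le1$ with Wasserstein distance $\mathcal W_\rho$, Theorem 1 of [4] gives
$$(1-\epsilon(Q))^t\inf_\beta\int\rho(\beta,\cdot)\,d\Pi\le\sup_\beta\mathcal W_\rho(P^t(\beta,\cdot),\Pi)\le(1-\epsilon(Q))^t .$$
In total variation the two bounds coincide. We call $1-\epsilon(Q)$ the *convergence rate*.

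A density is *elliptical* if it has the form $g((\beta-\mu)^TM(\beta-\mu))$, where $M$ is positive definite and $g$ is positive and continuous. We do not require $g$ to be monotone. Both this class and $\epsilon(Q)$ are invariant under affine changes of coordinates.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard Gaussian density on $\mathbb R^d$ is $\varphi$. The vectors $G,G'$ are standard Gaussian and independent of each other and of everything else. Diagonalization gives, for symmetric $M$ with $\|M\|\le1/4$ and any vector $l$,
$$\log\mathbb E\exp(G^TMG-\operatorname{tr}M+l^TG)\le2\|M\|_F^2+|l|^2. \tag{1}$$

### 2.1 Bayesian logistic regression

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, and let $Y\in\{0,1\}^n$ be arbitrary. The target is the posterior of the model
$$\beta\sim N_d(0,\tau I),\qquad Y_i\mid\beta\overset{\rm ind}{\sim}\text{Bernoulli}\big((1+e^{-x_i^T\beta})^{-1}\big).$$
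Throughout,
$$1\le s\le d,\qquad\tau=s/d,\qquad\Lambda=s^2/d,$$
and for a fixed $\kappa\ge1$ we assume
$$\kappa^{-1}\le\frac nd\le\kappa,\qquad\|X\|^2\le\kappa,\qquad\min_i|x_i|^2\ge\kappa^{-1},\qquad\max_{i\ne j}|x_i^Tx_j|\le d^{-1/4}. \tag{D}$$
Unless stated otherwise, the positive constants $c,C,c_0,C_1,\dots$ depend only on $\kappa$, and $d$ is sufficiently large in terms of $\kappa$. Unnumbered constants may change from line to line.

The design in [4] has independent rows $x_i\sim N_d(0,\sigma^2I/n)$, with $d/n\to\gamma\in(0,\infty)$. By standard Gaussian tail bounds [19] and the Borel–Cantelli lemma, it almost surely satisfies (D) for all large $d$. For this design our results also cover priors $N_d(0,V)$ with $\operatorname{tr}V=s$ and $\|V\|=O(s/d)$. Indeed, a linear change of coordinates replaces $X$ by $X(V/\tau)^{1/2}$, to which the same tail bounds apply.

The likelihood is proportional to $\exp((Y-\frac12\mathbf 1)^TX\beta)/\prod_i\cosh(x_i^T\beta/2)$. Define
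$$\Sigma=(\tau^{-1}I+X^TX/4)^{-1},\qquad\bar\beta=\Sigma X^T(Y-\tfrac12\mathbf 1),$$
and use the coordinates $z$ given by $\beta=\bar\beta+\Sigma^{1/2}z$. The linear predictors are $u=X\beta=\bar u+Az$, where $\bar u=X\bar\beta$ and $A=X\Sigma^{1/2}$ has rows $a_i^T$. Since $c\tau I\preceq\Sigma\preceq\tau I$,
$$\|A\|^2\le\kappa\tau,\qquad|a_i|^2\ge c\tau,\qquad|\bar u|^2\le C\Lambda. \tag{2}$$
Write $v_i=u_i^2$. In these coordinates the posterior density is
$$\pi(z)=\frac{\varphi(z)e^{H(v)}}Z,\qquad H(v)=\sum_{i=1}^nh(v_i),\qquad h(x)=\frac x8-\log\cosh\frac{\sqrt x}2,$$
where $Z=\mathbb E_\varphi e^{H(v)}$. The following estimates are proved in Appendix C.

**Lemma 1.**

(a) *The function $h$ is increasing and convex on $[0,\infty)$. It satisfies $0\le h(x)\le\min\{x/8,x^2/192\}$, and $h(\lambda x)\le\lambda^2h(x)$ for $\lambda\ge1$. In particular $Z\ge1$, and $h(x)\ge h(1)x^2$ for $x\le1$.*

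(b) *If $\lambda\ge1$ and $\lambda\tau\le c$, then $\mathbb E_\varphi e^{H(\lambda v)}\le\exp(C\lambda^2\Lambda)$.*

(c) *If $t\in\mathbb R^n$ and $\|t\|_\infty\tau\le c$, then $\mathbb E_\varphi\exp(t^T(v-\mathbb E_\varphi v))\le\exp(C\|t\|_\infty^2\Lambda)$.*

(d) *There is $c_0>0$ such that $\mathbb E_\varphi\exp((1/8+c_0)\sum_iv_i)\le e^{Cs}$.*

## 3 Lower bounds on the convergence rate for elliptical mixtures

To show that $\epsilon(Q)\le e^{-L}$, it suffices to find a point $z$ with
$$\pi(z)\ge e^{2L}\varphi(z)\qquad\text{and}\qquad q(z)\le e^L\varphi(z). \tag{3}$$
We choose $z$ at random. The second inequality can be reduced to a statement about finitely many quadratic forms.

Let $b\ge1$, and let $B$ be symmetric with $\|B\|\le1$. Call a random vector $y$ *$b$-regular for $B$* if
$$\mathbb P(|y^TBy-\operatorname{tr}B|\ge t)\le2\exp\Big(-\frac1b\min\Big\{\frac{t^2}{\|B\|_F^2},\,t\Big\}\Big)\qquad\text{for all }t>0.$$

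**Proposition 1.** *Let $d\ge16$, $\eta\in(0,1)$ and $1\le L\le d$, and let $q$ be a mixture of $K$ elliptical densities. There is a list of at most $2K+1$ symmetric matrices of norm at most one with the following property. If $y$ is $b$-regular for each matrix in the list and $z=\sqrt{1-\eta}\,y+\sqrt\eta\,G$, then*
$$\mathbb P\big(q(z)>e^L\varphi(z)\big)\le CKe^{-cL/b}.$$
*Here $c$ and $C$ depend only on $\eta$.*

*Proof.* See Appendix A. ∎

### 3.1 Mixtures with fewer than $e^{cs^2/d}$ components

A random vector $y$ has *convex concentration with constant $R$* if
$$\mathbb P(|f(y)-\mathbb Ef(y)|\ge t)\le2e^{-t^2/R^2}$$
for every convex 1-Lipschitz $f$ and every $t>0$. The following facts are standard [11].

* Independent coordinates bounded by $R$ give constant $CR$, by Talagrand's inequality.
* A density $e^{-U}$ with $\nabla^2U\succeq cI$ gives a bounded constant.
* Linear contractions preserve the property. So do sums of two independent vectors, with the constants adding up to a universal factor.

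Adamczak [1, Theorem 2.3] proved that if $y$ is isotropic (mean zero, covariance $I$) and has convex concentration with constant $R\ge1$, then $y$ is $CR^2$-regular for every symmetric $B$ with $\|B\|\le1$.

Given $R\ge1$ and vectors $f_1,\dots,f_n$ with $\sum_if_if_i^T\preceq I$, define
$$y=\sum_i\xi_if_i+\Big(I-\sum_if_if_i^T\Big)^{1/2}G'. \tag{4}$$
Here the $\xi_i$ are independent, equal to $\pm R$ with probability $1/(2R^2)$ each, and zero otherwise. This vector is isotropic and has convex concentration with constant $CR$. It is therefore $CR^2$-regular for every $B$.

**Theorem 1.** *Under the assumptions of Section 2.1, there is $c_1>0$ such that every mixture $Q$ of $K\le c_1\exp(c_1s^2/d)$ elliptical distributions satisfies*
$$\epsilon(Q)\le e^{-c_1s}.$$

*Proof.* Since $K\ge1$, the hypothesis with $c_1$ small forces $s\ge\sqrt d$. We treat here the case $\tau\le\tau_0$, for a small constant $\tau_0$. The case $\tau>\tau_0$ is in Appendix B.

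Use (4) with $f_i=a_i/\sqrt{\kappa\tau}$ and $R=\tau^{-1/2}$, so that $b=C/\tau\le Cd$. Put $z=(y+G)/\sqrt2$. The predictor $u_i$ is the sum of $\xi_ia_i^Tf_i/\sqrt2$ and a variable independent of $\xi_i$. By (2), $Ra_i^Tf_i\ge c$. So whatever the value of that variable, at least one of the outcomes $\xi_i=\pm R$ gives $|u_i|\ge c$. Hence
$$\mathbb EH(v)\ge cn\tau\ge cs.$$
Also $H(v)\le|u|^2/8\le C(\Lambda+\tau|z|^2)$. Regularity for $I$ gives $\operatorname{Var}|y|^2\le C(bd+b^2)\le Cd^2$. Therefore $\mathbb E|z|^4\le Cd^2$ and $\mathbb EH(v)^2\le Cs^2$. By the Paley–Zygmund inequality,
$$\mathbb P(H(v)\ge c's)\ge c'$$
for a constant $c'\in(0,1)$ that does not depend on $\tau_0$.

By Lemma 1(b), we can choose $\tau_0$ so that $\log Z\le C\tau s\le c's/2$. With $L=c's/4$, the first inequality in (3) then holds with probability at least $c'$. By Proposition 1, the second fails with probability at most $CKe^{-c\tau s}=CKe^{-c\Lambda}$. This is less than $c'$ when $c_1$ is small, so some $z$ satisfies both. ∎

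### 3.2 Mixtures with fewer than $s^2$ components

Theorem 1 is vacuous when $s\le\sqrt d$, because the quadratic forms of (4) then fluctuate too much. In this range we adapt the large predictors to the proposal. The next proposition creates $k$ large coordinates while matching the Gaussian means of $k$ prescribed quadratic forms exactly. Its proof freezes saturated directions, as in discrepancy walks [12], and uses a reweighting lemma of Cohen et al. [6].

**Proposition 2.** *Suppose $f_1,\dots,f_n\in\mathbb R^d$ satisfy $\sum_if_if_i^T\preceq I$ and $|f_i|^2\ge a>0$. Let $1\le k\le an/16$, and let $B_1,\dots,B_k$ be symmetric. There are a vector $w$ and a matrix $0\preceq\Gamma\preceq2I$ such that*
$$w^TB_jw+\operatorname{tr}(B_j\Gamma)=\operatorname{tr}B_j\qquad(1\le j\le k),$$
*and $(f_i^Tw)^2\ge a^3n/(256k)$ for at least $k$ indices $i$.*

*Proof.* Note that $a\le1$, and put $m=an/(64k)$. For $r=0,\dots,k$ we construct a vector $w$, a symmetric matrix $\Delta$ and a set $S$ of $r$ indices such that

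1. $w^TB_jw=\operatorname{tr}(B_j\Delta)$ for all $j$;
2. $\|\Delta\|\le1$ and $\|\Delta\|_F^2\le2mr$;
3. $|f_i^Tw|\ge a\sqrt m/2$ for all $i\in S$.

At $r=k$, the choice $\Gamma=I-\Delta$ proves the proposition. At $r=0$, take $w=0$ and $\Delta=0$.

Suppose stage $r<k$ is complete. Let $U$ be the span of the vectors $B_jw$, the $f_i$ with $i\in S$, and the eigenvectors of $\Delta$ whose eigenvalues exceed $1/2$ in absolute value. Then
$$\dim U\le2k+4\|\Delta\|_F^2\le2k+8mk\le an/4.$$
Let $g_l$ be the projection of $f_l$ onto $U^\perp$. We have $\sum_lg_lg_l^T\preceq I$ and $\sum_l|f_l-g_l|^2\le\dim U$. Hence at least $n/2$ indices satisfy $|g_l|^2\ge a/2$.

Apply Lemma 2 of Appendix C, with $\alpha=4(k+1)/n$, to the vectors
$$\psi_l=(g_l^TB_1g_l,\dots,g_l^TB_kg_l,\ g_l^T\Delta g_l)\in\mathbb R^{k+1}.$$
The lemma excludes at most $n/4$ indices. So there are an index $i$ with $|g_i|^2\ge a/2$, necessarily outside $S$, and a vector $p\in\mathbb R^n$ with
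$$\psi_i=\sum_lp_l\psi_l,\qquad\|p\|_\infty\le\alpha,\qquad|p|^2\le\alpha.$$
Set
$$w'=w\pm\sqrt m\,g_i,\qquad E=m\sum_lp_lg_lg_l^T,\qquad\Delta'=\Delta+E,\qquad S'=S\cup\{i\}.$$

Since $g_i\perp B_jw$, both sides of property 1 increase by $m\,g_i^TB_jg_i$, so it is preserved. The values $f_l^Tw$ for $l\in S$ do not change. Since $f_i^Tg_i=|g_i|^2\ge a/2$, one choice of sign gives property 3 for $i$.

For property 2, note that $\|E\|\le m\alpha\le a/8$. The range of $E$ lies in the invariant subspace of $\Delta$ on which $\Delta$ has norm at most $1/2$. Thus $\|\Delta'\|\le1$. Finally,
$$\|\Delta'\|_F^2=\|\Delta\|_F^2+2m\,g_i^T\Delta g_i+\|E\|_F^2\le\|\Delta\|_F^2+m+m^2\alpha\le2m(r+1).\qquad∎$$

**Theorem 2.** *Under the assumptions of Section 2.1, every mixture $Q$ of $K$ elliptical distributions satisfies*
$$\epsilon(Q)\le CK\exp\big(-c\min\{s,\,s^2/K\}\big).$$

*Proof.* Put $k_0=\max\{K,s\}$ and $L_0=s^2/k_0=\min\{s,s^2/K\}$. Since $\epsilon(Q)\le1$, it suffices to show that either $\epsilon(Q)\le e^{-cL_0}$ or $K\ge ce^{cL_0}$.

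Let $\delta>0$ be a small constant. If $k_0\ge\delta d$, then $L_0\le\min\{s,\Lambda/\delta\}$, and Theorem 1 gives this alternative. So assume $k_0<\delta d$. Then $\tau\le\delta$ and $\Lambda\le\delta L_0$.

Let $L=c_2L_0$, where $c_2\le1$ is fixed below and depends only on $\kappa$. We may assume $L\ge1$, since otherwise the claim is trivial. Take the list from Proposition 1 with $\eta=1/2$, adjoin the squares of its members, and pad it with zeros to length $k=\lceil6k_0\rceil$. For small $\delta$, Proposition 2 applies with $f_i=a_i/\sqrt{\kappa\tau}$. Using the resulting $w$ and $\Gamma$, put
$$y=w+\Gamma^{1/2}G',\qquad z=(y+G)/\sqrt2.$$

For $B$ in the original list, we have $\mathbb E\,y^TBy=\operatorname{tr}B$ and
$$|Bw|^2=\operatorname{tr}B^2-\operatorname{tr}(B^2\Gamma)\le\|B\|_F^2.$$
By (1), for $|\theta|\le1/8$,
$$\log\mathbb Ee^{\theta(y^TBy-\operatorname{tr}B)}\le2\theta^2\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2+4\theta^2|\Gamma^{1/2}Bw|^2\le16\theta^2\|B\|_F^2.$$
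Chernoff's bound shows that $y$ is $64$-regular for $B$.

Let $S$ consist of $k$ indices with $(a_i^Tw)^2\ge cs/k$, as provided by Proposition 2. By (2) and $s\le k\le7\delta d$,
$$\mathbb E\sum_{i\in S}\Big(u_i-\frac{a_i^Tw}{\sqrt2}\Big)^2\le|\bar u|^2+C\tau k\le C\delta s.$$
Each $i\in S$ with $|u_i|<|a_i^Tw|/(2\sqrt2)$ contributes at least $cs/k$ to this sum. By Markov's inequality, with probability at least $1/2$ there are at most $C\delta k\le k/2$ such indices. On that event, Lemma 1(a) gives
$$H(v)\ge\frac k2\,h(cs/k)\ge4c_2L_0.$$
This fixes $c_2$, independently of $\delta$ and of the list.

For small $\delta$, Lemma 1(b) gives $\log Z\le C\delta L_0\le2c_2L_0$. The first inequality in (3) therefore holds with probability at least $1/2$. The second fails with probability at most $CKe^{-cL}$. Hence either $\epsilon(Q)\le e^{-L}$ or $CKe^{-cL}\ge1/2$. ∎

## 4 MHI samplers with Gaussian mixture proposals

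Both constructions bound $e^H$ by a sum of exponentials. Suppose that
$$\Psi(v)=\sum_{k=1}^Kw_ke^{t_k^Tv}\ge e^{H(v)}\quad\text{for all }v\in[0,\infty)^n,$$
with $w_k>0$ and $\mathbb E_\varphi\Psi<\infty$. Each $t_k^Tv$ is a quadratic polynomial in $z$. Hence $q=\varphi\Psi/\mathbb E_\varphi\Psi$ is a mixture of $K$ Gaussians, and
$$\epsilon(Q)\ge Z/\mathbb E_\varphi\Psi. \tag{5}$$
Its weights are Gaussian integrals, so $Z$ is not needed to run the sampler.

The choice $\Psi=\exp(\sum_iv_i/8)$ and Lemma 1(d) give a single Gaussian with
$$\epsilon(Q)\ge e^{-Cs}, \tag{6}$$
which is the order obtained in [4]. To cover large values of $H$, we use a defensive component in the sense of [8]:
$$D_T(v)=\exp\Big((1/8+c_0)\sum_iv_i-8c_0T\Big).$$
Since $H(v)\le\sum_iv_i/8$,
$$D_T\ge e^H\ \text{ on }\{H\ge T\},\qquad\mathbb E_\varphi D_T\le e^{Cs-8c_0T}. \tag{7}$$

The first construction splits the observations into blocks. It then raises or lowers the variance on each block according to the rows of a Hadamard matrix.

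**Theorem 3.** *Under the assumptions of Section 2.1, there is $c>0$ with the following property. If $s\le c\sqrt d$, then for every $K\ge1$ some mixture $Q$ of at most $K$ Gaussians satisfies*
$$\epsilon(Q)\ge c\exp\big(-C\min\{s,\,s^2/K\}\big).$$

*Proof.* By (6) and monotonicity in $K$, it suffices to prove $\epsilon(Q)\ge ce^{-Cs^2/K}$ for $4\le K\le4s^2$. Let $J_0$ be the largest power of two with $4J_0\le K$. Then $J_0\le s^2\le n$.

For each $J\in\{1,2,4,\dots,J_0\}$, partition the observations into $J$ blocks of size at most $2n/J$. Let $V^J\in\mathbb R^J$ be the vector of block sums of $v$. By (2),
$$|\mathbb E_\varphi V^J|\le|\bar u|^2+2\kappa\tau n/\sqrt J\le Cs/\sqrt J.$$
Put $T_J=C_1s^2/J$, where $C_1\ge1$ is large enough that $|\mathbb E_\varphi V^J|^2\le T_J$ and $\mathbb E_\varphi D_{T_1}\le1$. Let $e_1,\dots,e_J\in\{-1,1\}^J$ be the rows of a Hadamard matrix, and define
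$$\Psi_J=\frac{2e^{-T_J}}J\sum_{k=1}^J\cosh\Big(3\sqrt{T_J}\,e_k^T(V^J-\mathbb E_\varphi V^J)\Big).$$

Suppose $H(v)\ge T_J$. The $v_i$ are nonnegative, so $|V^J|^2\ge|v|^2\ge192T_J$. It follows that $|V^J-\mathbb E_\varphi V^J|\ge\sqrt{T_J}$. Now $J^{-1}\sum_k(e_k^Tx)^2=|x|^2$ for every $x$, and $t\mapsto\cosh\sqrt t$ is convex. Jensen's inequality gives
$$\Psi_J\ge2e^{-T_J}\cosh(3T_J)\ge e^{2T_J}.$$
Thus $\Psi_J\ge e^H$ on $\{T_J\le H\le2T_J\}$. Together with (7), this shows that
$$\Psi=e^{T_{J_0}}+\sum_J\Psi_J+D_{T_1}$$
dominates $e^H$ everywhere. It is a sum of $2+\sum_J2J=4J_0\le K$ exponentials.

Each exponential in $\Psi_J$ has $\|t\|_\infty=3\sqrt{T_J}$, so $\|t\|_\infty\tau\le3\sqrt{C_1}\Lambda$. By hypothesis, $\Lambda$ is at most a small constant. Lemma 1(c) then gives
$$\mathbb E_\varphi\Psi_J\le2\exp(-T_J+CT_J\Lambda)\le2e^{-T_J/2}.$$
Hence $\mathbb E_\varphi\Psi\le e^{T_{J_0}}+C$. Since $T_{J_0}\le8C_1s^2/K$, the result follows from (5). ∎

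The second construction starts from the Pólya–Gamma representation of Polson, Scott and Windle [15]. If $\omega\sim\mathrm{PG}(1,0)$, then $\mathbb Ee^{-\omega x/2}=1/\cosh(\sqrt x/2)$ for $x\ge0$. So if $\zeta\in\mathbb R^n$ has independent coordinates distributed as $1/8-\omega/2$, then
$$\mathbb Ee^{\zeta^Tv}=e^{H(v)}\qquad\text{for all }v\in[0,\infty)^n. \tag{8}$$
The posterior is thus a continuous Gaussian mixture. We show that a finite sample of its components, together with rescaled copies, dominates it everywhere. The first step uses uniform convergence over half-spaces, as in the small-ball method [10].

**Theorem 4.** *Under the assumptions of Section 2.1, there is a mixture $Q$ of at most $d^C\exp(Cs^2/d)$ Gaussians with*
$$1-\epsilon(Q)\le1/d.$$
*The random construction below produces such a mixture with probability at least $1-1/d$.*

*Proof.* By (7), we can choose $T_*=C_*(s+\log d)$ so that $\mathbb E_\varphi D_{T_*}\le d^{-2}$. Let $T=C_2(\Lambda+\log d)$ with $C_2$ large, and let $N=\lceil e^{5T}\rceil$. Draw independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$. Put $M(v)=N^{-1}\sum_ke^{\zeta_k^Tv}$ and
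$$\Psi(v)=\frac{M(v)}{1-d^{-2}}+\sum_{j\ge0:\ 4^jT\le T_*}e^{-4^{j+1}T}M(2^{j+4}v)+D_{T_*}(v).$$
Since $T_*/T\le C_*/(C_2\tau)$, there are $O(\log d)$ values of $j$. The number of components is therefore as stated.

*Domination.* Let $\alpha$ be the largest difference, over half-spaces of $\mathbb R^n$, between the empirical law of the $\zeta_k$ and the law of $\zeta$. Half-spaces have VC dimension $n+1$, so $\mathbb E\alpha\le C\sqrt{n/N}$ [19, Section 8.3]. For large $C_2$, Markov's inequality gives $2e^T\sqrt\alpha\le d^{-2}$ with probability at least $1-d^{-2}$. Assume that this event occurs.

Suppose $H(v)\le T$, and let $f=\exp(\zeta^Tv-H(v))$. By (8) and Lemma 1(a), we have $\mathbb Ef=1$ and $\mathbb Ef^2=e^{H(2v)-2H(v)}\le e^{2T}$. The sets $\{f>t\}$ are half-spaces or trivial. So for every $r>0$,
$$M(v)e^{-H(v)}\ge\int_0^r\big(\mathbb P(f>t)-\alpha\big)\,dt\ge1-e^{2T}/r-\alpha r.$$
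Optimizing over $r$ yields
$$M(v)\ge(1-d^{-2})e^{H(v)}\qquad\text{whenever }H(v)\le T. \tag{9}$$

Next suppose $T\le H(v)\le T_*$, and choose $j$ with $4^jT\le H(v)<4^{j+1}T$. By continuity, there is $\lambda\ge1$ with $H(v/\lambda)=T$. Lemma 1(a) forces $\lambda\ge2^j$. By Jensen's inequality and (9),
$$M(2^{j+4}v)\ge M(v/\lambda)^{2^{j+4}\lambda}\ge(e^{T/2})^{16\cdot4^j}=e^{2\cdot4^{j+1}T}.$$
So the $j$th term of $\Psi$ is at least $e^{H(v)}$. The region $H\ge T_*$ is covered by (7). Hence $\Psi\ge e^H$ everywhere.

*Total mass.* Every $j$ in the sum satisfies $2^{j+4}\tau\le16\sqrt{C_*/C_2}$. For large $C_2$, equation (8) and Lemma 1(b) therefore give
$$\mathbb E\,\mathbb E_\varphi M(2^{j+4}v)=\mathbb E_\varphi e^{H(2^{j+4}v)}\le\exp(C4^j\Lambda)\le e^{4^jT}.$$
The sum over $j$ thus has expected $\varphi$-integral at most $\sum_je^{-3\cdot4^jT}\le d^{-4}$. With probability at least $1-d^{-2}$, its integral is at most $d^{-2}$.

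Finally, $\mathbb E_\varphi M$ is the average of $N$ independent copies of $W=\mathbb E_\varphi e^{\zeta^Tv}$, which has mean $Z$. We claim that $\mathbb EW^2\le e^{C\Lambda}$. If $\tau$ is below a small constant, this follows from $\mathbb EW^2\le\mathbb E_\varphi e^{H(2v)}$ and Lemma 1(b). Otherwise $s\le C\Lambda$, and the claim follows from Lemma 1(d), because the coordinates of $\zeta$ are at most $1/8$. Chebyshev's inequality now gives
$$\mathbb P(\mathbb E_\varphi M>Z+d^{-2})\le d^4e^{C\Lambda}/N\le d^{-2}.$$

With probability at least $1-3d^{-2}$, all three events occur. Since $Z\ge1$, we then have
$$\mathbb E_\varphi\Psi\le\frac{Z+d^{-2}}{1-d^{-2}}+2d^{-2}\le\frac Z{1-1/d},$$
and (5) completes the proof. ∎

### 4.1 Application: convergence complexity in logistic regression

Let $\epsilon_K$ be the supremum of $\epsilon(Q)$ over mixtures of at most $K$ elliptical distributions.

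**Corollary 1.** *Consider a sequence of the posteriors in Section 2.1, with $d\to\infty$, $\kappa$ fixed and $1\le s=s_d\le d$.*

1. *For each fixed $K$, we have $\liminf\epsilon_K>0$ if and only if $s$ is bounded.*
2. *If $s=O(\sqrt{d\log d})$, then $\epsilon_K\ge1-1/d$ eventually, for some $K=d^{O(1)}$. If $s/\sqrt{d\log d}\to\infty$, then every $K=d^{O(1)}$ eventually satisfies $e^{-Cs}\le\epsilon_K\le e^{-cs}$.*
3. *Fix a sufficiently small constant $\epsilon_0=\epsilon_0(\kappa)>0$, and let $K_*$ be the least $K$ with $\epsilon_K\ge\epsilon_0$. For $s\ge C$,*
$$c\,(\log s+s^2/d)\le\log K_*\le C\,(\log s+s^2/d).$$
*If also $s\le c\sqrt d$, then $cs^2/\log s\le K_*\le\lceil s^2\rceil$.*

*Proof.* Part 1 follows from (6) and Theorem 2. Part 2 follows from (6) and Theorems 1 and 4.

For part 3, Theorem 2 gives $\min\{s,s^2/K_*\}\le C\log(2K_*)$. For large $s$, this forces $K_*\ge cs^2/\log s$. Theorem 1 gives $K_*>c_1e^{c_1\Lambda}$ once $e^{-c_1s}<\epsilon_0$. These two inequalities imply the lower bounds. For the upper bounds, use Theorem 3 with $K=\lceil s^2\rceil$ when $s\le c\sqrt d$. Otherwise $\log d\le C\log s$, and Theorem 4 applies. ∎

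## 5 Final remarks

In the setting of Section 2.1, the bounded trace in [4] cannot be removed by changing the center, covariance or radial tails of the proposal, or by using a bounded number of elliptical components. Polynomially many components remove it up to order $\sqrt{d\log d}$ and no further.

These statements concern the exact worst-case rate, and they do not preclude accurate approximate sampling from a good random start. Indeed, for $s=o(\sqrt d)$ we have $\mathrm{KL}(\varphi\|\pi)\le\log Z\le C\Lambda\to0$. They also place no restriction on proposals outside the class of elliptical mixtures.

Three questions remain open. We have not removed the factor $\log s$ in Corollary 1(3). We have not matched the constants multiplying $s^2/d$ in Theorems 1 and 4. We have also not treated probit regression, where the log-likelihood has a cubic term at the origin and the thresholds may differ.

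## Appendix A. Proof of Proposition 1

If a mixture exceeds $e^L\varphi(z)$, then so does one of its components. By a union bound, it suffices to treat one elliptical density $q$ using a list $I,B_1,B_2$. By enlarging $C$, we may assume that $L$ exceeds any given constant. In this appendix, constants depend only on $\eta$.

Choose a unit vector $e$ such that the center of $q$ lies on $\mathbb Re$. Write $z=z_1e+r\theta$, where $r>0$ and $\theta$ is a unit vector in $e^\perp$. Under $q$, the projection of $z$ onto $e^\perp$ is elliptical with center zero. So $\theta$ has an angular central Gaussian law [18]. Its density relative to the uniform law is
$$J(\theta)=\det(W)^{1/2}(\theta^TW\theta)^{-(d-1)/2},$$
for a positive definite operator $W$ on $e^\perp$.

Let $f(\cdot\mid\theta)$ be the conditional density of $(z_1,r)$ under $q$. Under $\varphi$, this pair is independent of $\theta$ and has density $f_0\propto r^{d-2}e^{-(z_1^2+r^2)/2}$. Thus, almost everywhere,
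$$\frac{q(z)}{\varphi(z)}=\frac{J(\theta)\,f(z_1,r\mid\theta)}{f_0(z_1,r)}. \tag{10}$$
We bound the three factors at $z=\sqrt{1-\eta}\,y+\sqrt\eta\,G$.

*The angular factor.* Rescaling $W$ does not change $J$, so assume $\det(W)^{1/2}=e^{L/3}$. Then $J(\theta)>e^{L/3}$ exactly when $\theta^TW\theta<1$. Let $S$ equal $W^{-1}$ on $e^\perp$ and the identity on $\mathbb Re$. The density of $N_d(0,S)$ divided by $\varphi$ is
$$\psi(z)=e^{L/3}\exp\big(r^2(1-\theta^TW\theta)/2\big).$$
So $J(\theta)>e^{L/3}$ implies $\psi(z)>e^{L/3}$.

The Gaussian kernel taking $y$ to $z$ is reversible with respect to $\varphi$. Hence $\mathbb E[\psi(z)\mid y]$ is the density of $N_d(0,(1-\eta)S+\eta I)$ at $y$, divided by $\varphi(y)$. Put
$$B=I-((1-\eta)S+\eta I)^{-1},\qquad B_1=\eta B.$$
The eigenvalues of $B$ lie in $(1-1/\eta,1)$, so $\|B_1\|\le1$. On that interval, $\log(1-x)\le-x-\eta^2x^2/2$. Therefore
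$$\log\mathbb E[\psi(z)\mid y]=\frac{y^TBy+\log\det(I-B)}2\le\frac{y^TB_1y-\operatorname{tr}B_1}{2\eta}-\frac{\|B_1\|_F^2}4.$$
Apply regularity with $t=\eta L/3+\eta\|B_1\|_F^2/2$, for which $t^2/\|B_1\|_F^2\ge\eta t/2$. It shows that the right side exceeds $L/6$ with probability at most $2e^{-cL/b}$. Markov's inequality, applied conditionally on $y$, then gives
$$\mathbb P(J(\theta)>e^{L/3})\le2e^{-cL/b}+e^{-L/6}. \tag{11}$$

*The denominator.* Let $B_2=ee^T$ and
$$\mathcal E=\{|z_1|+|r-\sqrt d|\le\sqrt{L/30}\}.$$
For $1\le x\le d$, regularity for $B_2$ and $I$ gives
$$(e^Ty)^2\le1+x\qquad\text{and}\qquad\big||y|-\sqrt d\big|\le\sqrt x$$
with probability at least $1-4e^{-x/b}$.

Given $y$, both $z_1$ and $|z|$ are 1-Lipschitz functions of $G$. The mean of $z_1$ is $\sqrt{1-\eta}\,e^Ty$. The mean of $|z|$ is within one of $((1-\eta)|y|^2+\eta d)^{1/2}$, which lies between $|y|$ and $\sqrt d$. Also $|r-|z||\le|z_1|$. Taking $x$ to be a small multiple of $L$ and using Gaussian concentration, we obtain
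$$\mathbb P(\mathcal E^c)\le Ce^{-cL/b}. \tag{12}$$

On $\mathcal E$ we have $r\ge3\sqrt d/4$. The $\chi_{d-1}$ density has its mode at $\sqrt{d-2}$. Its value there is at least $c$, because its variance is at most one. The second derivative of its logarithm is at least $-5$ on $r\ge\sqrt d/2$. Hence, on $\mathcal E$,
$$f_0(z_1,r)\ge c\exp\big(-z_1^2/2-5(r-\sqrt d)^2\big)\ge ce^{-L/6}. \tag{13}$$

*The conditional factor.* Given $y$ and $\theta$, the pair $(z_1,r)$ has density
$$g(z_1,r)\propto r^{d-2}\exp\big(-|z_1e+r\theta-\sqrt{1-\eta}\,y|^2/(2\eta)\big).$$
On $r\ge\sqrt d/2$, the Hessian of $-\log g$ is at most $(4+1/\eta)I$. So for $x=(z_1,r)$ with $r\ge3\sqrt d/4$, and for $|x'|\le1$,
$$g(x+x')+g(x-x')\ge cg(x).$$
Integrating over the unit disc shows that $g(x)\le C$. Since $f(\cdot\mid\theta)$ integrates to one, it follows that $\mathbb E[f(z_1,r\mid\theta)\mathbf 1_{\mathcal E}]\le C$. Therefore
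$$\mathbb P\big(\mathcal E,\ f(z_1,r\mid\theta)>e^{L/3}\big)\le Ce^{-L/3}. \tag{14}$$

By (10)–(14), outside an event of probability at most $Ce^{-cL/b}$ we have $q(z)/\varphi(z)\le Ce^{5L/6}\le e^L$. ∎

## Appendix B. Proof of Theorem 1 when $\tau>\tau_0$

The Hessian of the negative log-posterior in $\beta$ now lies between $I$ and $CI$. By the Cramér–Rao and Brascamp–Lieb inequalities, the posterior covariance satisfies $cI\preceq\Sigma_\pi\preceq I$. Let $m_\pi$ be the posterior mean. In this appendix only, we use the coordinates $z$ given by $\beta=m_\pi+\Sigma_\pi^{1/2}z$. In these coordinates, $\pi$ is isotropic and has convex concentration with a bounded constant.

With $\ell(x)=\log\cosh(x/2)$, write
$$\mathcal L(z)=\log\frac{\pi(z)}{\varphi(z)}=p(z)-F(z),\qquad F(z)=\sum_i\ell(x_i^T\beta).$$
Here $p$ is a quadratic polynomial whose Hessian has norm at most $C$, and $F$ is convex and $C\sqrt d$-Lipschitz. Since $\mathbb E_\pi\nabla\mathcal L=0$, we have $|\nabla p(0)|=|\mathbb E_\pi\nabla F|\le C\sqrt d$. Thus every isotropic $z$ with a bounded convex concentration constant satisfies
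$$\mathbb E\mathcal L(z)=\mathbb E_\varphi p-\mathbb EF(z),\qquad\operatorname{Var}\mathcal L(z)\le Cd. \tag{15}$$
The variance of the quadratic part is bounded using Adamczak's theorem.

It suffices to find a constant $\eta$ and an isotropic $y$, with a bounded convex concentration constant, such that $z=\sqrt{1-\eta}\,y+\sqrt\eta\,G$ satisfies
$$\mathbb E\mathcal L(z)\ge cd. \tag{16}$$
Indeed, take $L$ to be a small multiple of $d$. By (15) and Chebyshev's inequality, the first inequality in (3) holds with probability at least $1/2$. By Proposition 1, the second fails with probability at most $CKe^{-cd}$. Since $\Lambda\le s\le d$, the theorem follows for small $c_1$.

*A first candidate.* Use (4) with $f_i=c_3\Sigma_\pi^{-1/2}x_i$, where $c_3$ is small enough that $\sum_if_if_i^T\preceq I$, and with $R$ a large constant. Put $z=(y+G)/\sqrt2$. Then
$$x_i^T\beta=x_i^Tm_\pi+\frac{c_3}{\sqrt2}\sum_j\xi_j\,x_i^Tx_j+\text{an independent centered Gaussian}.$$
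If every $\xi_j$ were replaced by a standard normal, $z$ would have density $\varphi$.

Fix $i$, and make this replacement for the indices $j\ne i$, one at a time. The first two moments agree, $\mathbb E|\xi_j|^3=R$, and $\ell'''$ is bounded. So by Taylor's formula and (D), the expectation $\mathbb E\ell(x_i^T\beta)$ changes by at most
$$CR\sum_{j\ne i}|x_i^Tx_j|^3\le CRd^{-1/4}.$$
The predictor now has the form $U_i+\sigma_i\xi_i$, with $c\le\sigma_i\le C$. Here $U_i$ is Gaussian and independent of $\xi_i$, with mean $x_i^Tm_\pi$ and variance at most $C$. Since $\ell$ is Lipschitz and $\mathbb E|\xi_i|=1/R$,
$$\mathbb E\ell(U_i+\sigma_i\xi_i)\le\mathbb E\ell(U_i)+C/R.$$

Let $g$ be an independent standard normal. By Jensen's inequality, $\mathbb E\ell(U_i+\sigma_ig)-\mathbb E\ell(U_i)\ge0$. By strict convexity and compactness, this difference is at least $c$ whenever $|x_i^Tm_\pi|\le2\kappa$.

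At least half of the indices satisfy the last condition. Indeed, the posterior score has mean zero, so $m_\pi=\tau X^Tr$ for some $r\in[-1,1]^n$, and hence $|Xm_\pi|^2\le\kappa^2n$. Summing over $i$ gives
$$\mathbb E_\varphi F-\mathbb EF(z)\ge n\,(c-C/R-CRd^{-1/4})\ge c_4d,$$
for a large constant $R$ and all large $d$. If $\mathbb E_\varphi\mathcal L\ge-c_4d/2$, then (15) gives (16).

*A second candidate.* Suppose instead that $\mathbb E_\varphi\mathcal L<-c_4d/2$. We have $\mathbb E_\pi\mathcal L=\mathrm{KL}(\pi\|\varphi)\ge0$. Talagrand's inequality [16] bounds the Euclidean Wasserstein distance between $\pi$ and $\varphi$ by $\sqrt{2\,\mathrm{KL}(\pi\|\varphi)}$. Hence
$$c_4d/2\le\mathbb E_\pi\mathcal L-\mathbb E_\varphi\mathcal L=\mathbb E_\varphi F-\mathbb E_\pi F\le C\sqrt{d\,\mathbb E_\pi\mathcal L},$$
so $\mathbb E_\pi\mathcal L\ge cd$. Take $y\sim\pi$. Since $\mathbb E|z-y|^2\le2\eta d$, equation (15) gives
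$$|\mathbb E\mathcal L(z)-\mathbb E_\pi\mathcal L|=|\mathbb EF(z)-\mathbb EF(y)|\le C\sqrt\eta\,d.$$
A small constant $\eta$ then gives (16). ∎

## Appendix C. Technical lemmas

*Proof of Lemma 1.* (a) Euler's product gives $\cosh(\sqrt x/2)=\prod_j(1+\nu_jx)$, with $\nu_j>0$, $\sum_j\nu_j=1/8$ and $\sum_j\nu_j^2=1/96$. So $h(x)=\sum_jg(\nu_jx)$, where
$$g(x)=x-\log(1+x)=x^2\int_0^1\frac t{1+tx}\,dt.$$
The function $g$ is increasing and convex, it satisfies $0\le g(x)\le\min\{x,x^2/2\}$, and $g(x)/x^2$ is decreasing. All the claims follow.

(b) By part (a),
$$h(\lambda v_i)\le\lambda\bar u_i^2/4+h(4\lambda(Az)_i^2).$$
The function $x\mapsto\exp\sum_ih(4\lambda x_i^2)$ is convex on $\mathbb R^n$, and $AA^T\preceq\kappa\tau I$. By Jensen's inequality, its expectation does not decrease when $Az$ is replaced by a $N_n(0,\kappa\tau I)$ vector. For $t=4\lambda\kappa\tau\le1$ and a standard normal variable $G_1$,
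$$\mathbb Ee^{h(tG_1^2)}\le1+\frac{t^2}{192}\,\mathbb E\big[G_1^4e^{G_1^2/8}\big]\le1+Ct^2.$$
Thus $\log\mathbb E_\varphi e^{H(\lambda v)}\le\lambda|\bar u|^2/4+Cn\lambda^2\tau^2\le C\lambda^2\Lambda$.

(c) Apply (1) with $M=A^T\operatorname{diag}(t)A$ and $l=2A^T\operatorname{diag}(t)\bar u$. By (2), we have $\|M\|\le\kappa\tau\|t\|_\infty$ and $\|M\|_F^2+|l|^2\le C\|t\|_\infty^2\Lambda$.

(d) The eigenvalues of $A^TA$ have the form $x/(\tau^{-1}+x/4)$ with $0\le x\le\kappa$. They are therefore at most $4\kappa/(4+\kappa)<4$. Choose $c_0$ so that $(1/4+4c_0)\cdot4\kappa/(4+\kappa)<1$. We have
$$(1/8+c_0)|u|^2\le(1/8+2c_0)|Az|^2+C|\bar u|^2.$$
The expectation in (d) is therefore at most
$$e^{C|\bar u|^2}\det\big(I-(1/4+4c_0)A^TA\big)^{-1/2}\le\exp(C\Lambda+C\operatorname{tr}A^TA)\le e^{Cs}.\qquad∎$$

The last lemma is a form of the coherence-reducing reweighting of [6, Lemma 1]. We include a short proof.

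**Lemma 2.** *Let $\psi_1,\dots,\psi_n\in\mathbb R^N$ and $\alpha>0$. For all but at most $N/\alpha$ indices $i$, there is $p\in\mathbb R^n$ with*
$$\psi_i=\sum_lp_l\psi_l,\qquad\|p\|_\infty\le\alpha,\qquad|p|^2\le\alpha.$$

*Proof.* Fix $\delta>0$. For $\omega\in(0,1]^n$, put $M=\delta I+\sum_l\omega_l\psi_l\psi_l^T$. The function
$$\log\det M-\alpha\sum_l\log\omega_l$$
tends to infinity when any $\omega_l\to0$, so it has a minimizer. There, the first-order conditions say that $\omega_l\psi_l^TM^{-1}\psi_l\le\alpha$, with equality whenever $\omega_l<1$. These quantities sum to at most $N$. Hence at most $N/\alpha$ indices have $\omega_l<1$.

For $i$ with $\omega_i=1$, put $p_l=\omega_l\psi_l^TM^{-1}\psi_i$. The Cauchy–Schwarz inequality gives $|p_l|\le\alpha$. Moreover,
$$|p|^2\le\psi_i^TM^{-1}(M-\delta I)M^{-1}\psi_i\le\alpha,\qquad\Big|\psi_i-\sum_lp_l\psi_l\Big|^2=|\delta M^{-1}\psi_i|^2\le\delta\alpha.$$
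Now let $\delta\to0$ along a sequence on which the exceptional set is constant and the vectors $p$ converge. ∎
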